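\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exponential Cost of Multiclass Linear Classification\\ with Massart Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary linear classifier can be learned to error $\eta+\epsilon$ in polynomial time when each label is corrupted with an unknown, feature-dependent probability of at most $\eta<1/2$. We show that the cost of the same guarantee for $k$ classes is exponential in $k$. For every fixed $\eta\in(0,1/2)$, statistical query (SQ) learners need cost $2^{\Omega(k)}$ on instances whose dimension, inverse margin and $1/\epsilon$ are all polynomial in $k$. This holds even when every label is wrong with probability exactly $\eta$. The same construction gives a reduction from Learning with Errors (LWE), which rules out all polynomial-time learners if LWE is hard for polynomial time. The construction produces label noise by reweighting the covariates within one observed class. Each observed class then depends on a hidden integer through only one of two residues, while the true class depends on both. We also give an algorithm whose exponent is nearly linear in $k$, and a refined lower bound. In dimension $d$ with margin $1/d$, among SQ learners whose cost is polynomial in $1/\epsilon$, the optimal remaining factor lies between $d^{\Omega(k\log d)}$ and $d^{O(k\log k\log d)}$ for all $3\le k\le d^{c}$, where $c>0$ is a constant.
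\end{abstract}

\section{Introduction}
Many prediction systems end by computing one linear score per class and returning the class with the largest score. With clean labels, such a rule can be fitted by linear programming. Recorded labels are often wrong, however, and both the chance of a mistake and the wrong label that is chosen depend on the example. The Massart model \citep{mn06} describes this situation by assuming only that each label is wrong with probability at most $\eta<1/2$, conditionally on its features.

For two classes, this model is well understood. \citet{dgt19} gave a distribution-free polynomial-time algorithm with error $\eta+\epsilon$. Later work made it proper \citep{ckmy20} and reduced its sample size to $\tilde O(\gamma^{-2}\epsilon^{-2})$ under a margin $\gamma$ \citep{ckst24,dz24}. The guarantee $\eta+\epsilon$ is the best one can expect from an efficient algorithm \citep{dk22,nt22,dkmr22}.

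For $k$ classes, the corresponding question is whether error $\eta+\epsilon$ can be reached in time $\mathrm{poly}(d,k,1/\gamma,1/\epsilon)$ and, if not, how the cost grows with $k$. Polynomially many examples suffice, so the question is computational. The published results that we know of leave it open:
\begin{itemize}
\item The \emph{binary lower bounds} concern errors below $\eta$. On their instances, a constant prediction already has error about $\eta$.
\item The \emph{multiclass lower bound} of \citet{dmrt25} is quasi-polynomial and uses a noise matrix with one row in the convex hull of the others. No such matrix exists when every label is correct with probability above $1/2$.
\item The \emph{multiclass algorithms} either invert a noise matrix that does not depend on the features \citep{patrini17} or restrict the feature distribution \citep{az26,dim26,dkm26}.
\end{itemize}
The difficulty in proving hardness is that a multiclass label is informative. It usually names the very cell of the classifier that contains the example, and the noise has to conceal all of these cells at once.

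\subsection{Our Contributions}
We answer the question in the negative and determine the dependence on $k$ up to a logarithmic factor in the exponent. Fix any $\eta\in(0,1/2)$.
\begin{enumerate}
\item \emph{An exponential lower bound.} With $d=k^2$, $\gamma=\Theta(k^{-5})$ and $\epsilon=\Theta(1/k)$, every statistical query (SQ) learner has cost at least $2^k/(4k^2)$ (Theorem~\ref{thm:sq}).
\item \emph{Hardness for all algorithms.} A learner for $k=2n+1$ classes solves binary-secret Learning with Errors (LWE) in dimension $n$ with polynomial overhead (Theorem~\ref{thm:lwe}).
\item \emph{A nearly optimal algorithm.} Error $\eta+\epsilon$ is attainable in time $(2d/\gamma)^{O(k\log k\log(2/\gamma))}\epsilon^{-O(1)}$ (Theorem~\ref{thm:alg}). At margin $1/d$, this exponent is optimal for SQ learners up to the factor $\log k$ (Theorem~\ref{thm:sharp} and Corollary~\ref{cor:tight}).
\end{enumerate}

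\paragraph{Paper outline.}
Section~\ref{sec:prelim} states the problem. Section~\ref{sec:lower} constructs the hard family and gives the first two results. Section~\ref{sec:upper} presents the algorithm and its optimality, and Section~\ref{sec:disc} lists what remains open. Appendix~\ref{app:related} discusses related work and the origin of the tools we use. All proofs are in Appendix~\ref{app:proofs}.

\section{Preliminary}\label{sec:prelim}
\subsection{Problem Setup}
Let $X\in\mathbb R^d$ be a feature vector with $\|X\|_2\le1$, and let $Y\in[k]$ be its observed label. We call the law $P$ of $(X,Y)$ a \emph{$(d,k,\gamma,\eta)$-instance} if there are vectors $w_1,\dots,w_k$ of norm at most one such that $f(x)=\arg\max_j\ip{w_j}{x}$ satisfies, almost surely,
\begin{equation}\label{eq:model}
\ip{w_{f(X)}-w_j}{X}\ge\gamma\quad\text{for all }j\ne f(X),
\qquad
\PP(Y\ne f(X)\mid X)\le\eta .
\end{equation}
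Nothing else is assumed about the law of $X$ or about the wrong labels. Throughout, $\gamma,\epsilon\in(0,1)$, $\eta\in(0,1/2)$, and
\[
\kappa=1-2\eta,\qquad m=\lfloor (k-1)/2\rfloor .
\]
A \emph{learner} knows $(d,k,\gamma,\eta,\epsilon)$. On every instance it must return, with probability at least $2/3$, a hypothesis $h:\mathbb R^d\to[k]$ with $P(h(X)\ne Y)\le\eta+\epsilon$. The hypothesis need not be linear. A learner runs in time $t$ if both producing $h$ and evaluating it take time at most $t$.

\subsection{Recap: Statistical Queries and Learning with Errors}
\paragraph{Statistical queries.}
An SQ learner \citep{kearns98} adaptively chooses at most $N$ functions $\phi(x,y)\in[-1,1]$. For each one it receives a number within $\tau$ of $P\phi:=\E_P\phi(X,Y)$. We take $\tau\le\epsilon$, so that the learner can evaluate its own error, and define its \emph{cost} to be $(N+1)/\tau^2$. Up to logarithmic factors, this is the work needed to answer the queries from examples.

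\paragraph{Learning with Errors.}
In the binary-secret version of LWE \citep{regev09,blprs13}, one receives independent pairs $(a,b)\in\mathbb Z_Q^n\times\mathbb Z_Q$ with $a$ uniform. In the \emph{planted} case, $b=\ip{s}{a}+e\bmod Q$, where $s$ is drawn once uniformly from $\{0,1\}^n$ and each $e$ is drawn independently from a law $\chi$ on the integers. In the \emph{null} case, $b$ is uniform and independent of $a$. The task is to tell the two cases apart. The advantage of a test is the difference between its acceptance probabilities in the two cases.

\section{Effects of Massart Noise on Multiclass Classification}\label{sec:lower}
\subsection{A Hard Family}\label{sec:family}
Let $k\ge3$ and rename the labels as $0,1,\dots,k-2$ and $*$. Fix integers $n,M\ge1$, a law $\chi$ on the integers in $[-M/4,M/4]$, and a nonzero $s\in\{0,1\}^n$ with at most $m$ ones. Draw independently
\[
U\sim\mathrm{Unif}\{0,\dots,kM-1\}^n,\qquad
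U'\sim\mathrm{Unif}\{0,\dots,(k-1)M-1\}^n,\qquad e\sim\chi,
\]
and let $\mu$ be the law of $Z=U+U'$. The vector $Z$ is exactly uniform modulo $kM$ and also modulo $(k-1)M$.

Let $\mu_s$ be the law of $Z$ given that $M$ divides $\ip{s}{Z}+e$. On this event, $(\ip{s}{Z}+e)/M$ equals $R(Z)$, where $R(z)$ denotes the integer nearest to $\ip{s}{z}/M$. Define the weight
\[
\omega(r)=\begin{cases}\eta^2/(1-\eta)^2&\text{if }k\mid r,\\ 1&\text{otherwise,}\end{cases}
\]
and the joint law
\begin{equation}\label{eq:Ps}
P_s(z,j)=\frac{\eta}{W}\,\mu_s(z)\,\I\{R(z)\equiv j \bmod (k-1)\},\qquad
P_s(z,*)=\frac{1-\eta}{W}\,\mu_s(z)\,\omega(R(z)),
\end{equation}
where $0\le j\le k-2$ and $W$ is the normalizing constant. The learner sees the features
\[
X=\frac{v\otimes v}{n+1}\in\mathbb R^{d},\qquad v=\Bigl(1,\frac{Z}{2kM}\Bigr),\qquad d=(n+1)^2 .
\]
Since $X$ and $Z$ determine each other, we write $P_s$ for the law of either pair. Finally, put
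\begin{equation}\label{eq:params}
\gamma_0=\frac{1}{6k^4\sqrt d},\qquad \epsilon_0=\frac{\eta\kappa}{2k}.
\end{equation}

\begin{proposition}\label{prop:family}
The law $P_s$ is a $(d,k,\gamma_0,\eta)$-instance in which $\PP(Y\ne f(X)\mid X)=\eta$ almost surely. Its label marginal $\pi$ does not depend on $s$, and $\max_y\pi_y\le1-\eta-2\epsilon_0$. Moreover, $W\ge\max\{2\eta,2/3\}$.
\end{proposition}

\begin{remark}[Insight of the construction]
Given an observed label $j\ne*$, the features are a shifted version of $\mu_s$ that depends only on $R\bmod(k-1)$. Given the label $*$, the shift depends only on $R\bmod k$. Either residue alone is hard to predict from $Z$. The most likely label, however, comes from comparing the two shifts. It equals $j$ exactly when $R\equiv j\bmod(k-1)$ and $R\equiv0\bmod k$. Because $0\le R<k(k-1)$, this means that $R=kj$. Class $j$ is therefore a single slab, which one quadratic score can describe.
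\end{remark}

\subsection{Theoretical Results}
\subsubsection{Theory for statistical queries}
For SQ learners it suffices to take $M=1$ and $e=0$.

\begin{theorem}\label{thm:sq}
Let $k\ge3$, $n\ge m$ and $d=(n+1)^2$. Every SQ learner that attains error $\eta+\epsilon_0$ on $(d,k,\gamma_0,\eta)$-instances has cost at least
\[
\frac1{2k}\binom{n}{m}.
\]
In particular, the cost is at least $2^k/(4k^2)$ when $d=k^2$. The bound holds even if the learner only has to succeed when the noise rate is exactly $\eta$ at every point.
\end{theorem}

\begin{remark}[The source of the hardness]
When the noise rate is exactly $\eta$, the Bayes error is $\eta$. With two classes this is random classification noise, which is tractable \citep{bfkv98}. With $k$ classes it remains tractable under a margin if the wrong label follows a known transition matrix, since that matrix is diagonally dominant and can be inverted \citep{patrini17}. The hardness thus comes from letting the identity of the wrong label depend on the features.
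\end{remark}

\subsubsection{Theory for general algorithms}
Instances with $e=0$ supply exact linear congruences for $s$, which an algorithm outside the SQ model can solve. Allowing $e\ne0$ removes this weakness.

\begin{theorem}\label{thm:lwe}
Fix a rational $\eta\in(0,1/2)$. Let $n\ge4$, $k=2n+1$, $d=(n+1)^2$ and $Q=k(k-1)M$. Let $\chi$ be any law on the integers in $[-M/4,M/4]$, possibly depending on the secret. Suppose that a learner attains error $\eta+\epsilon_0$ in time $t$ on those $(d,k,\gamma_0,\eta)$-instances whose noise rate is exactly $\eta$. Then binary-secret LWE with parameters $(n,Q,\chi)$ can be decided with advantage $1/2$ in time $t\cdot\mathrm{poly}(n,M)$.
\end{theorem}

\begin{remark}[Worst-case lattice problems]
Consider decision LWE with a uniform secret in dimension $n'$, any modulus $Q$, and Gaussian noise of width $\alpha Q\ge2\sqrt{n'}$. Under quantum reductions, it is at least as hard as approximating the length of the shortest vector of an $n'$-dimensional lattice within $\tilde O(n'/\alpha)$ \citep{regev09,prs17}. It reduces to the binary-secret problem in dimension $n=O(n'\log Q)$, with noise wider by a factor $O(\sqrt n)$ \citep{blprs13}. If we start from the smallest allowed width and take $M=n^3$, the resulting noise exceeds $M/4$ with negligible probability. A $\mathrm{poly}(d,k,1/\gamma,1/\epsilon)$-time learner would therefore give a polynomial-time quantum algorithm for this lattice problem with a polynomial approximation factor. Since $k$ is linear in $n$, stronger assumptions transfer as well: if the LWE problem in Theorem~\ref{thm:lwe} needs time $2^{n^{1-o(1)}}$ for $M=n^3$, then learning needs time $2^{k^{1-o(1)}}$.
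\end{remark}

\section{Learning by Classwise Calibration}\label{sec:upper}
\subsection{Methodology}
Write $p_j(x)=\PP(Y=j\mid X=x)$, and let $\Delta_k$ be the probability simplex with vertices $e_1,\dots,e_k$. The algorithm maintains a forecast $g(x)\in\Delta_k$ and predicts its largest coordinate. By \eqref{eq:model}, the true vector $p(x)$ never lies in the set of uncertain forecasts
\[
\mathcal U=\bigl\{g\in\Delta_k:\ \max_jg_j\le1-\eta-\epsilon/2\bigr\}.
\]
We show that a polynomial in $x$ can detect the error of any such forecast. Set
\[
L=\lceil\log_2(2/\gamma)\rceil,\quad \ell=\lceil\log_9(8k/\kappa)\rceil,\quad D=2k\ell(L+1),\quad
K=2\cdot9^{k\ell},\quad \Lambda=\frac{8k}{\kappa}\,(2^{L+3}d)^{D/2}.
\]
Partition $\mathcal U$ into \emph{cells}. For each class $a$, the forecasts with $g_a>1/2$ form one cell. The remaining forecasts are grouped by the vector $(\lfloor Jg_j\rfloor)_{j\le k}$, where $J=\lceil4k/\kappa\rceil$. There are at most $k+(J+1)^k\le K$ cells. For a polynomial or a vector of polynomials $H$, let $\|H\|_1$ be the sum of the absolute values of all its coefficients.

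\begin{proposition}\label{prop:cert}
For every instance and every cell $c$, there is a vector $H^c$ of $k$ polynomials of degree at most $D$, with $\|H^c\|_1\le\Lambda$, such that almost surely
\[
\ip{p(X)-g}{H^c(X)}\ge\epsilon\qquad\text{for all }g\in c .
\]
\end{proposition}

\begin{remark}[Why the degree is nearly linear in $k$]
The polynomials arise by clearing the denominators of rational functions that compare two scores. Comparing all pairs of classes would give degree of order $k^2$. We need only $k$ pairs for each cell. If one class has forecast probability above $1/2$, we compare it with the others. Otherwise we compare classes along a fractional matching of the forecast with itself.
\end{remark}

The polynomials $H^c$ depend on the unknown classifier, so Algorithm~\ref{alg:main} tests every monomial. Its family of tests is
\[
\mathcal T=\bigl\{(g,x)\mapsto\pm\,\I\{g\in c\}\,x^\alpha e_j:\ c\text{ a cell},\ |\alpha|\le D,\ j\in[k]\bigr\}
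\cup\bigl\{(g,x)\mapsto-e_{\arg\max_jg_j}\bigr\},
\]
where ties are broken by the smallest index.

\begin{algorithm}[ht]
\caption{Classwise calibration}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\tau=\epsilon^2/(12K\Lambda)$ and $g(x)\equiv(1/k,\dots,1/k)$.
\STATE For every $\psi\in\mathcal T$, estimate $\E\ip{e_Y-g(X)}{\psi(g(X),X)}$ within $\tau$.
\STATE If some estimate is at least $2\tau$, replace $g(x)$ by the Euclidean projection of $g(x)+\tau\psi(g(x),x)$ onto $\Delta_k$ for one such $\psi$, and go to Step 2.
\STATE Return $h(x)=\arg\max_jg_j(x)$.
\end{algorithmic}
\end{algorithm}

\subsection{Error Control and Optimality}
\begin{theorem}\label{thm:alg}
On every $(d,k,\gamma,\eta)$-instance with $k\ge2$, Algorithm~\ref{alg:main} returns a hypothesis with error at most $\eta+\epsilon$. Its SQ cost is at most
\[
(2d/\gamma)^{O(k\log(k/\kappa)\log(2/\gamma))}\,\epsilon^{-8}.
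\]
When the queries are answered from examples, it succeeds with probability at least $2/3$ and uses a number of examples and arithmetic operations polynomial in this bound.
\end{theorem}

For fixed $\eta$ and the parameters of Theorem~\ref{thm:sq} with $d=k^2$, the optimal SQ cost is therefore $2^{\tilde\Theta(k)}$. The next result shows that the factor $\log(1/\gamma)$ in the exponent is also needed, and that it multiplies $k$.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ with the following property. Let $k\ge3$, $T\ge1$ and $n\ge(k2^T)^C$ be integers, let $d=(2n+1)^2$, and let $\epsilon\le\eta\,(k2^T)^{-CkT}$. Every SQ learner that attains error $\eta+\epsilon$ on $(d,k,1/d,\eta)$-instances has cost at least $d^{kT/8}$.
\end{theorem}

\begin{corollary}\label{cor:tight}
Fix $\eta\in(0,1/2)$ and $a\ge8$. Let $F(d,k)$ be the infimum of the numbers $F$ such that, for every $\epsilon\in(0,1)$, some SQ learner attains error $\eta+\epsilon$ on $(d,k,1/d,\eta)$-instances at cost at most $F\epsilon^{-a}$. There are constants $c,C'>0$ such that, for all large $d$ and all $3\le k\le d^{c}$,
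\[
d^{\,c\,k\log d}\ \le\ F(d,k)\ \le\ d^{\,C'k\log k\log d}.
\]
\end{corollary}

\section{Discussion}\label{sec:disc}
The polynomial-time guarantee for halfspaces with Massart noise does not extend to multiclass linear classifiers. The cost of error $\eta+\epsilon$ is exponential in the number of classes, even with an inverse-polynomial margin and a constant noise rate. This is unconditional for SQ learners, and it holds for all algorithms to the extent that LWE is hard.

Three questions are not settled here. First, the exponents in Corollary~\ref{cor:tight} differ by a factor $\log k$. Second, our exponential bounds use $\epsilon$ of order $1/k$, and we do not know whether the cost is exponential for constant $\epsilon$. Third, in terms of the dimension alone our lower bound is $2^{\Omega(\sqrt d)}$, and we do not know whether it can be improved when $k$ is much larger than $\sqrt d$.

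\appendix
\section{Further Discussion of Related Work}\label{app:related}
The closest result is that of \citet{dmrt25}, who proved quasi-polynomial SQ lower bounds for multiclass linear classifiers under certain singular noise matrices. Their noise does not depend on the features, but it mislabels some class at least half of the time. Our noise depends on the features and may have an arbitrarily small constant rate. For two classes, \citet{dk22} and \citet{nt22} build hard instances from two label-conditional laws that look alike and whose likelihood ratio enforces the Massart condition. We follow this pattern. The binary cryptographic lower bound of \citet{dkmr22} assumes subexponential hardness of LWE, whereas polynomial hardness suffices for Theorem~\ref{thm:lwe}. Classwise weights on the covariates have also been used to correct for label noise, by \citet{lt16} in classification and by \citet{ywj26} in conformal selection.

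Describing a thin slab by a quadratic threshold is a standard step in lower bounds for intersections of halfspaces \citep{ks07,ks09,tiegel24}. There the label does not say which slab contains the example. A multiclass label usually does, and the second modulus in \eqref{eq:Ps} is what hides this information. The counting argument in Lemma~\ref{lem:sq} goes back to \citet{bfjkmr94}.

The algorithm is a multicalibration procedure \citep{hkrr18}. Its analysis uses the rational approximation of \citet{newman64} and the clearing of denominators of \citet{brs95}. These tools were applied to margin classifiers by \citet{kls08} and \citet{bpstwz19}, and the first case of Proposition~\ref{prop:cert} is their construction. Theorem~\ref{thm:sharp} uses the hidden-direction method of \citet{dks17}. Lemma~\ref{lem:witness} is an explicit dual form of the known fact that an intersection of two thresholds needs degree logarithmic in the inverse margin \citep{sherstov13}. We prove it because we need strict signs and quantitative bounds.

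\section{Technical Proofs}\label{app:proofs}
\subsection{Proof of Proposition~\ref{prop:family}}
\emph{Label marginal.} Let $q\in\{k-1,k\}$. The vector $Z$ is uniform modulo $qM$, and $s$ has a coordinate equal to one. Hence $\ip{s}{Z}+e$ is uniform modulo $qM$. It follows that the conditioning event has probability $1/M$ and that $R\bmod q$ is uniform under $\mu_s$. Summing \eqref{eq:Ps} gives
\[
W=1-\frac{\kappa}{k(1-\eta)},\qquad \pi_j=\frac{\eta}{(k-1)W},\qquad \pi_*=1-\frac\eta W .
\]
Since $k(1-\eta)\ge1$, we have $W\ge1-\kappa=2\eta$. Since $\kappa\le1-\eta$, we also have $W\ge1-1/k\ge2/3$. Thus $\pi_*\ge1/2$ is the largest label probability. From $1/W\ge1+\kappa/k$ we get $\pi_*\le1-\eta-2\epsilon_0$.

\emph{Noise rate.} Every coordinate of $Z$ lies in $[0,(2k-1)M]$, so
\[
0\le R\le m(2k-1)<k(k-1).
\]
Define $f=j$ if $R=kj$, and $f=*$ if $k\nmid R$. In the first case $0\le j\le k-2$ and $R\equiv j\bmod(k-1)$. The only possible labels are then $j$ and $*$, with odds $\eta:\eta^2/(1-\eta)$, which equal $(1-\eta):\eta$. In the second case the only possible labels are $*$ and $R\bmod(k-1)$, with odds $(1-\eta):\eta$. The noise rate is therefore $\eta$ everywhere.

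\emph{Margin.} We have $\|X\|=\|v\|^2/(n+1)\le1$. Put $u=\ip{s}{Z}/M$ and $c_j=(-kj,2ks)$, so that $\ip{c_j}{v}=u-kj$ and
\[
\|c_j\|^2\le k^2(k-2)^2+2k^2(k-1)\le k^4-1 .
\]
With $e_0=(1,0,\dots,0)$, let $w_*=0$ and $w_j=k^{-4}(e_0\otimes e_0/4-c_j\otimes c_j)$. Then $\|w_j\|\le1$ and
\[
k^4(n+1)\ip{w_j}{X}=\tfrac14-(u-kj)^2 .
\]
Because $|u-R|\le1/4$, the right side is at least $3/16$ if $R=kj$ and at most $-5/16$ otherwise. These vectors therefore realize $f$ with margin at least $3/(16k^4(n+1))\ge\gamma_0$. \qed

\subsection{Proof of Theorem~\ref{thm:sq}}
We first record the lemma behind both SQ lower bounds.

\begin{lemma}\label{lem:sq}
Let $P_\theta$ be an instance indexed by a random $\theta$. Let $P_0$ be a law under which every hypothesis has error at least $\eta+2\epsilon$. Suppose that $\E_\theta(P_\theta\phi-P_0\phi)^2\le\beta$ for every query $\phi$. Then every SQ learner that attains error $\eta+\epsilon$ on each $P_\theta$ has cost at least $1/(2\beta)$.
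\end{lemma}

\begin{proof}
Let the oracle answer $P_0\phi$ whenever that answer is valid, and $P_\theta\phi$ otherwise. Fix the learner's randomness and run it with all answers taken from $P_0$. This determines at most $N$ queries and a hypothesis $h$. Append the query $\I\{h(x)\ne y\}$. By Markov's inequality, all these queries satisfy $|P_\theta\phi-P_0\phi|<\tau$, except with probability $(N+1)\beta/\tau^2$ over $\theta$. When they do, the run on $P_\theta$ also returns $h$, and its error exceeds $\eta+2\epsilon-\tau\ge\eta+\epsilon$. Averaging over the learner's randomness gives $2/3\le(N+1)\beta/\tau^2$.
\end{proof}

Take $M=1$ and $e=0$, so that $\mu_s=\mu$ and $R(z)=\ip{s}{z}$. Let $s$ be uniform among the binary vectors with exactly $m$ ones, and let $P_0=\mu\otimes\pi$. By Proposition~\ref{prop:family}, every hypothesis has error at least $\eta+2\epsilon_0$ under $P_0$.

For $q\in\{k-1,k\}$, define $b_{s}^{q,j}(z)=\I\{\ip{s}{z}\equiv j\bmod q\}-1/q$. Two distinct secrets $s,s'$ each have a one where the other has a zero. Since $Z$ is uniform modulo $q$, the pair $(\ip{s}{Z},\ip{s'}{Z})$ is uniform on $\mathbb Z_q^2$. For fixed $(q,j)$, the functions $b_s^{q,j}$ are therefore orthogonal in $L^2(\mu)$, with squared norms at most $1/q$. Bessel's inequality gives
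\[
\sum_s\bigl(\E_\mu[\varphi\, b_s^{q,j}]\bigr)^2\le1/q\qquad\text{whenever }|\varphi|\le1 .
\]
By \eqref{eq:Ps},
\[
P_s\phi-P_0\phi=\frac\eta W\sum_{j=0}^{k-2}\E_\mu\bigl[\phi(\cdot,j)\,b_s^{k-1,j}\bigr]
-\frac{\kappa}{(1-\eta)W}\,\E_\mu\bigl[\phi(\cdot,*)\,b_s^{k,0}\bigr].
\]
The two coefficients are at most $1/2$ and $3/2$. The triangle inequality in $\ell_2$ yields
\[
\Bigl(\sum_s(P_s\phi-P_0\phi)^2\Bigr)^{1/2}\le\frac{\sqrt{k-1}}2+\frac3{2\sqrt k}\le\sqrt k .
\]
Lemma~\ref{lem:sq} applies with $\beta=k/\binom nm$. For $d=k^2$ we have $n=k-1$ and $\binom nm\ge2^{k-1}/k$. \qed

\subsection{Proof of Theorem~\ref{thm:lwe}}
Here $m=n$, so every nonzero binary secret is allowed in Section~\ref{sec:family}. Given a fresh LWE pair $(a,b)$, make the following attempt to produce an example.
\begin{enumerate}
\item With probability $\eta$, set $(q,q')=(k-1,k)$. Otherwise set $(q,q')=(k,k-1)$.
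\item Draw $V$ uniformly from $\{0,\dots,q'M-1\}^n$ and put $Z=((a-V)\bmod qM)+V$.
\item Abort unless $M\mid b$. Put $r=(b/M)\bmod q$.
\item If $q=k-1$, output $(Z,r)$. If $q=k$, output $(Z,*)$ with probability $\omega(r)$ and abort otherwise.
\end{enumerate}
Since $qM$ divides $Q$, the vector $(a-V)\bmod qM$ is uniform and independent of $V$. Hence $Z\sim\mu$ for either value of $q$, and $Z\equiv a\bmod qM$.

In the planted case with $s\ne0$, we have $b\equiv\ip{s}{Z}+e\bmod qM$, with $e$ independent of $Z$. Step 3 is thus passed with probability $1/M$. After it, $Z\sim\mu_s$ and $r=R(Z)\bmod q$. Comparing Step 4 with \eqref{eq:Ps}, an attempt outputs $(z,y)$ with probability exactly $(W/M)P_s(z,y)$.

In the null case, Step 3 is again passed with probability $1/M$. After it, $r$ is uniform and independent of $Z\sim\mu$. An attempt then outputs $(z,y)$ with probability $(W/M)\mu(z)\pi_y$.

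In both cases an attempt succeeds with probability $W/M\ge2/(3M)$. Run the learner on the resulting examples, stopping it and each evaluation of its hypothesis after time $t$, with $*$ as the default prediction. Estimate the error of the hypothesis on $O(\epsilon_0^{-2})$ further examples, and answer ``planted'' if the estimate is below $\eta+3\epsilon_0/2$. Choose the constant so that the estimate is off by $\epsilon_0/2$ or more with probability at most $0.01$. Cap the number of attempts at $O(M(t+\epsilon_0^{-2}))$, so that the cap is reached with probability at most $0.01$ whenever the case is null or $s\ne0$.

In the planted case, Proposition~\ref{prop:family} shows that the test accepts with probability at least $2/3-2^{-n}-0.02$. In the null case every hypothesis has error at least $\eta+2\epsilon_0$, so the test accepts with probability at most $0.02$. The difference exceeds $1/2$ for $n\ge4$. \qed

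\subsection{Proof of Proposition~\ref{prop:cert}}
\emph{Rational comparisons.} Let
\[
\Phi(t)=\prod_{i=0}^L(t+2^{-i})^{2\ell},\qquad A(t)=\Phi(t)-\Phi(-t),\qquad B(t)=\Phi(t)+\Phi(-t),\qquad S=A/B .
\]
Then $B$ is even, $B(t)\ge\Phi(|t|)\ge2^{-\ell L(L+1)}$, and $S$ is odd with $|S|\le1$. If $t\in[2^{-L},1]$, every ratio $|2^{-i}-t|/(2^{-i}+t)$ is at most one, and one of them is at most $1/3$. Hence $\Phi(-t)\le9^{-\ell}\Phi(t)$ and
\[
S(t)\ge1-\xi,\qquad\text{where }\xi=2\cdot9^{-\ell}\le\kappa/(4k).
\]
Put $t_{ab}=\ip{w_a-w_b}{x}/2\in[-1,1]$ and $S_{ab}=S(t_{ab})=-S_{ba}$. Fix $x$ satisfying \eqref{eq:model} and write $y=f(x)$. Then $S_{yb}\ge1-\xi$ for every $b\ne y$.

For a set $E$ of at most $k$ unordered pairs, let $\Pi_E=\prod_{\{a,b\}\in E}B(t_{ab})$. Then $\Pi_E\ge2^{-DL/2}$. Both $\Pi_E$ and $\Pi_ES_{ab}$, for $\{a,b\}\in E$, are polynomials in $x$ of degree at most $D$. The coefficient norm is submultiplicative and $\|t_{ab}\|_1\le\sqrt d$, so
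\[
\|A(t_{ab})\|_1,\ \|B(t_{ab})\|_1\le2(\sqrt d+1)^{2\ell(L+1)}\le(8d)^{\ell(L+1)} .
\]
Thus $\Pi_E$ and $\Pi_ES_{ab}$ have coefficient norm at most $(8d)^{D/2}$.

For each cell $c$ we find such a set $E$ and a vector $G$ with two properties. Its entries are linear combinations of $1$ and the $S_{ab}$ with $\{a,b\}\in E$, with coefficients of total absolute value at most $2k$. It also satisfies
\begin{equation}\label{eq:G}
\ip{p(x)-g}{G}\ge\kappa\epsilon/4\qquad\text{for all }g\in c .
\end{equation}
Then $H^c=(4/\kappa)2^{DL/2}\Pi_EG$ has all the claimed properties.

\emph{Case 1: the cell with $g_a>1/2$.} Let $E$ consist of the pairs containing $a$, and let
\[
G=\Bigl(1-\sum_{b\ne a}(1-S_{ab})\Bigr)e_a .
\]
If $y=a$, then $G_a\ge1-k\xi\ge1/2$ and $p_a(x)-g_a\ge\epsilon/2$. If $y\ne a$, the term $b=y$ gives $G_a\le-1+\xi\le-1/2$, while $p_a(x)-g_a\le\eta-1/2=-\kappa/2$. In both cases \eqref{eq:G} holds.

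\emph{Case 2: all coordinates are at most $1/2$.} Fix a representative $g'\in c$. Every $g\in c$ satisfies $\sum_j|g_j-g_j'|\le k/J\le\kappa/4$. Partition the circle $\mathbb R/\mathbb Z$ into consecutive arcs $I_a$ of lengths $g'_a$, and let $\lambda_{ab}$ be the length of $I_a\cap(I_b+1/2)$. Then
\[
\lambda_{ab}=\lambda_{ba},\qquad \sum_b\lambda_{ab}=g_a',\qquad \lambda_{aa}=0,
\]
where the last equality uses $g_a'\le1/2$. The endpoints of the arcs cut $\mathbb R/(\frac12\mathbb Z)$ into at most $k$ pieces, and each piece contributes to one unordered pair. Hence $E=\{\{a,b\}:\lambda_{ab}>0\}$ has at most $k$ elements.

Set $G_a=\sum_b\lambda_{ab}S_{ab}/g_a'$ if $g_a'>0$, and $G_a=1$ otherwise. Then $|G_a|\le1$ for all $a$, and $G_y\ge1-\xi$. By antisymmetry, $\ip{g'}{G}=\sum_{a,b}\lambda_{ab}S_{ab}=0$. Consequently,
\[
\ip{p(x)-g}{G}\ge p_y(x)(1-\xi)-(1-p_y(x))-\kappa/4\ge\kappa-\xi-\kappa/4\ge\kappa/2,
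\]
which gives \eqref{eq:G}. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}
Each test has at most one nonzero coordinate, of absolute value at most one. The queries therefore take values in $[-1,1]$, and their means equal $\E\ip{p(X)-g(X)}{\psi}$. A test used in Step 3 has mean at least $\tau$. Projection onto $\Delta_k$ does not increase the distance to $p(X)$, so each update lowers $\E\|p(X)-g(X)\|^2$ by at least $2\tau^2-\tau^2=\tau^2$. This quantity starts at most at $2$, so there are at most $2/\tau^2$ updates.

At termination, every test has mean at most $3\tau$. Expanding each $H^c$ into monomials and applying Proposition~\ref{prop:cert},
\[
\epsilon\,\PP(g(X)\in\mathcal U)\le\sum_c\E\bigl[\I\{g(X)\in c\}\ip{p(X)-g(X)}{H^c(X)}\bigr]\le3\tau K\Lambda=\epsilon^2/4 .
\]
The last test in $\mathcal T$ then gives
\[
\PP(h(X)=Y)\ge\E\max_jg_j(X)-3\tau\ge(1-\eta-\epsilon/2)(1-\epsilon/4)-\epsilon/4\ge1-\eta-\epsilon .
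\]
Since $|\mathcal T|\le2kK(d+1)^D+1$, the cost is $O(|\mathcal T|\tau^{-4})=(2d/\gamma)^{O(D)}\epsilon^{-8}$. By Hoeffding's inequality, $O(\tau^{-2}\log(|\mathcal T|/\tau))$ fresh examples per round answer all queries correctly with probability at least $2/3$. The forecast at any point is evaluated by replaying the updates. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
We start with a signed measure that respects the signs of a quadrant but is orthogonal to polynomials of low degree.

\begin{lemma}\label{lem:witness}
Let $\delta=32^{-2T}/2$ and $\mathcal V=\{\pm\delta\,32^{2i}:0\le i\le T\}\subset[-1/2,1/2]$. There is a function $\Psi$ on $\mathcal V^2$ with the following properties.
\begin{enumerate}
\item It is negative where both coordinates are negative, and positive elsewhere.
\item It satisfies $32^{-2T^2}/2\le|\Psi|\le4$.
\item For all $0\le r,r'\le T$, we have $\sum_{v,v'}\Psi(v,v')v^rv'^{r'}=0$.
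\end{enumerate}
\end{lemma}

\begin{proof}
For signs $\sigma,\sigma'$, let $o(\sigma,\sigma')=\max\{\sigma,\sigma'\}$. The four values of $o(\sigma,\sigma')\sigma^i\sigma'^j$ have product $-1$, so one of them differs from the other three. Let $c_{ij}=3o$ at that exceptional point and $c_{ij}=o$ at the other three. Then $\sum_{\sigma,\sigma'}c_{ij}(\sigma,\sigma')\sigma^i\sigma'^j=0$. For numbers $z_{ij}$ to be chosen, set
\[
\Psi(\sigma\delta32^{2i},\sigma'\delta32^{2j})=32^{-i^2-j^2}\bigl(c_{ij}(\sigma,\sigma')+z_{ij}\sigma^i\sigma'^j\bigr).
\]
After division by $4\delta^{r+r'}32^{r^2+r'^2}$, the condition for $(r,r')$ reads
\[
\sum_{i,j}32^{-(i-r)^2-(j-r')^2}\cdot\frac14\sum_{\sigma,\sigma'}\sigma^r\sigma'^{r'}\bigl(c_{ij}(\sigma,\sigma')+z_{ij}\sigma^i\sigma'^j\bigr)=0 .
\]
The term $(i,j)=(r,r')$ equals $z_{rr'}$. The weights of the other terms sum to at most $(1+2/31)^2-1<1/7$, and $|c_{ij}|$ has average $3/2$. The system thus has the form $(I+A)z=b$, with $\|A\|_{\infty\to\infty}\le1/7$ and $\|b\|_\infty\le3/14$. It has a solution with $\|z\|_\infty\le1/4$, which gives the stated signs and bounds.
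\end{proof}

In the rest of this proof,
\[
D=2mT\in[kT/2,kT],\qquad \rho=2\sqrt{D/n},\qquad \zeta=\delta/(4m^2).
\]
We take $C$ large, so that in particular $4\rho<1$ and $D\le n/4$. For signed measures on $\mathbb R^2$, write $\Gamma\simeq\Gamma'$ if they agree on all polynomials of degree at most $D$ in each variable. The classical facts used below can be found in \citet{szego75} and \citet{ah12}.

\paragraph{Step 1: a reference measure.}
Let $q_0,q_1,\dots$ be the orthonormal polynomials for the law of one coordinate of a uniform point on $\mathbb S^{n-1}$. They satisfy
\[
tq_i(t)=b_{i+1}q_{i+1}(t)+b_iq_{i-1}(t),\qquad
b_i^2=\frac{i(i+n-3)}{(2i+n-2)(2i+n-4)} ,
\]
and $1/(4n)\le b_i^2\le D/n$ for $1\le i\le D$. Let $\nu$ be the Gauss quadrature rule with $D+1$ nodes for this law. It is a probability measure that is exact up to degree $2D+1$. Its nodes are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $b_1,\dots,b_D$, so they lie in $[-\rho,\rho]$. Write $\bar\nu=\nu\otimes\nu$.

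The recurrence gives $|q_i(t)|\le(18\sqrt D)^i$ for $|t|\le4\rho$ and $i\le D$. The kernel $\mathcal K(y,t)=\sum_{i\le D}q_i(y)q_i(t)$ reproduces polynomials of degree at most $D$ under $\nu$. For a finite measure $\Gamma$ on $[-4\rho,4\rho]^2$, let $\mathcal B\Gamma$ be the signed measure with density $\int\mathcal K(y,t)\mathcal K(y',t')\,d\Gamma(y,y')$ with respect to $\bar\nu$. Writing $\|\Gamma\|$ for the total variation, we obtain
\begin{equation}\label{eq:sweep}
\mathcal B\Gamma\simeq\Gamma,\qquad |\mathcal B\Gamma|\le D^{O(D)}\|\Gamma\|\,\bar\nu .
\end{equation}

\paragraph{Step 2: the classes and a signed measure.}
In this step we use the coordinate $u=t/\rho-3$, in which $\nu$ is supported on $[-4,-2]$. Let $a(u)$ be the negative of the Chebyshev polynomial of degree $2m$. It is positive on exactly $m$ disjoint intervals $I_1,\dots,I_m\subset(-1,1)$. Define
\[
f(u,u')=\begin{cases}
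i&\text{if }u\in I_i,\\
m+i&\text{if }a(u)\le0\text{ and }u'\in I_i,\\
{*}&\text{otherwise.}
\end{cases}
\]
This uses $2m+1\le k$ classes.

Each $v\in\mathcal V$ has $2m$ distinct preimages under $a$, all in $(-1,1)$. The set $\mathcal G=a^{-1}(\mathcal V)$ therefore has $4m(T+1)$ points, a number between $D+1$ and $4D$. By Markov's inequality for polynomials, $|a'|\le4m^2$ on $[-1,1]$. Hence each point of $\mathcal G$ is at distance at least $\zeta$ from every root of $a$. Distinct points of $\mathcal G$ are also at least $\zeta$ apart. Indeed, either their values differ by at least $\delta$, or a critical point with $|a|=1$ lies between them.

Put $\tilde\Psi(u,u')=\Psi(a(u),a(u'))$ on $\mathcal G^2$. By Newton's identities, $\sum_{u:a(u)=v}u^i$ is a polynomial in $v$ of degree at most $i/(2m)$. Lemma~\ref{lem:witness} then shows that $\tilde\Psi\simeq0$. It also shows that $\tilde\Psi$ is negative on class $*$ and positive on the other classes.

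Lagrange interpolation at $D+1$ points of $\mathcal G$ gives a signed measure $\nu'$ on $\mathcal G$ that agrees with $\nu$ up to degree $D$. Its atoms have absolute value at most $(5/\zeta)^D$. Define
\[
\Gamma=\nu'\otimes\nu'+2\cdot32^{2T^2}(5/\zeta)^{2D}\,\tilde\Psi .
\]
The second term dominates the first at every point of $\mathcal G^2$. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_{j=1}^{2m}\Gamma_j-\Gamma_*\simeq\bar\nu,\qquad \|\Gamma\|\le(k2^T)^{O(kT)},
\end{equation}
where each $\Gamma_y$ is a nonnegative measure on the points of $\mathcal G^2$ in class $y$.

\paragraph{Step 3: the labels.}
For $1\le j\le2m$, let
\[
Q_j=\frac{\eta+2\epsilon}{2m}\,\bar\nu-\frac{2\epsilon}{1-\eta}\,\mathcal B\Gamma_j .
\]
By \eqref{eq:sweep}, \eqref{eq:Gamma} and the assumption on $\epsilon$, these measures are nonnegative when $C$ is large. Assign to the observed labels the measures
\[
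M_j=\frac{2\epsilon}{1-\eta}\,\Gamma_j+Q_j,\qquad
M_*=\frac{2\epsilon}{\eta}\,\Gamma_*+\frac{1-\eta}{\eta}\sum_{j=1}^{2m}Q_j .
\]
Then $M_j\simeq\pi_j\bar\nu$ with $\pi_j=(\eta+2\epsilon)/(2m)$. By \eqref{eq:Gamma},
\[
M_*\simeq\frac{(1-\eta)(\eta+2\epsilon)-2\epsilon}{\eta}\,\bar\nu=\pi_*\bar\nu,\qquad \pi_*=1-\eta-2\epsilon .
\]
The measures $M_y$ thus form a joint probability law with label marginal $\pi$. Since $\epsilon\le1/12$, the largest entry of $\pi$ is $\pi_*$. On $\mathcal G^2$ the label is always correct. The support of $\bar\nu$ is disjoint from $\mathcal G^2$ and lies in class $*$, and there the label is $*$ with probability $1-\eta$. The noise condition in \eqref{eq:model} holds.

\paragraph{Step 4: the features and the margin.}
Let $\theta,\theta'$ be independent and uniform on $\mathbb S^{n-1}$. Draw $(t,t',Y)$ from the law of Step 3, now in the original coordinate, so that $|t|,|t'|\le4\rho$. Then draw $Z,Z'$ independently and uniformly on $\mathbb S^{n-1}$ subject to $\ip{\theta}{Z}=t$ and $\ip{\theta'}{Z'}=t'$. Set $v=(1,Z,Z')$ and $X=v\otimes v/3$, which is a unit vector in $\mathbb R^d$. Call the resulting law $P_{\theta,\theta'}$.

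For $I_i=(\alpha_i,\beta_i)$, let $S_i(u)=(u-\alpha_i)(\beta_i-u)$. At all support points we have $|S_i|\ge\zeta^2$ and $S_i\le1$. Give class $i$ the score $S_i(u)$, class $m+i$ the score $\zeta^2S_i(u')/2$, class $*$ the score $0$, and any unused class the score $-1$. The class $f(u,u')$ then wins by at least $\zeta^4/2$.

Each factor of $S_i$ is a linear form in $v$ with squared norm at most $\rho^{-2}+16\le n$. Every score is therefore a linear form in $X$ of norm at most $3n$. After normalization the margin is at least $\zeta^4/(6n)$, which exceeds $1/d$ when $C$ is large. Hence $P_{\theta,\theta'}$ is a $(d,k,1/d,\eta)$-instance.

\paragraph{Step 5: the query bound.}
Under $P_0$, let $Z,Z'$ be independent and uniform, and let $Y\sim\pi$ be independent of them. Every hypothesis then has error at least $\eta+2\epsilon$.

By the Funk--Hecke formula, averaging over $\{z:\ip{\theta}{z}=t\}$ multiplies a spherical harmonic of degree $i$ by $G_i(t)=q_i(t)/q_i(1)$. Laplace's integral representation states that
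\[
G_i(t)=\E\bigl(t+\sqrt{-1}\,\sqrt{1-t^2}\,\Xi\bigr)^i,
\]
where $\Xi$ is one coordinate of a uniform point on $\mathbb S^{n-2}$. The base has modulus at most one, so $|G_i|\le1$. Also, $\E\Xi^D\le(D/(n-1))^{D/2}$ because $D$ is even. For $i>D$ and $|t|\le4\rho$, Minkowski's inequality gives
\[
|G_i(t)|\le\E(t^2+\Xi^2)^{D/2}\le(66D/n)^{D/2}.
\]

Fix a query $\phi$ and a label $y$. The label-$y$ part of $P_{\theta,\theta'}\phi$, as a function of $(\theta,\theta')$, is obtained from $\phi(\cdot,y)$ by multiplying its harmonic component of bidegree $(i,j)$ by $\int G_i(t)G_j(t')\,dM_y$. For $(i,j)=(0,0)$ this multiplier is $\pi_y$, which gives the label-$y$ part of $P_0\phi$. For all other $i,j\le D$ it vanishes, since $M_y\simeq\pi_y\bar\nu$. In the remaining cases its absolute value is at most $\pi_y(66D/n)^{D/2}$. Parseval's identity and the triangle inequality over $y$ give
\[
\E_{\theta,\theta'}(P_{\theta,\theta'}\phi-P_0\phi)^2\le(66D/n)^D .
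\]
By Lemma~\ref{lem:sq}, the cost is at least $(n/(132D))^D$. For large $C$ we have $n/(132D)\ge\sqrt{3n}\ge d^{1/4}$, so the cost is at least $d^{D/4}\ge d^{kT/8}$. \qed

\subsection{Proof of Corollary~\ref{cor:tight}}
The upper bound is Theorem~\ref{thm:alg} with $\gamma=1/d$. For the lower bound, let $C\ge1$ be as in Theorem~\ref{thm:sharp}, and put $c_0=1/(64aC)$ and $T=\lfloor c_0\log_2d\rfloor$. Suppose that $k\le d^{c_0}$, so that $k2^T\le d^{2c_0}$.

Choose the largest $n$ with $(2n+1)^2\le d$, and pad the features with zeros. For large $d$ we have $(2n+1)^2\ge d/4$ and $n\ge(k2^T)^C$. Theorem~\ref{thm:sharp} with $\epsilon=\eta\,d^{-2c_0CkT}$ gives
\[
F(d,k)\ge(d/4)^{kT/8}\epsilon^a=\eta^a(d/4)^{kT/8}d^{-kT/32}\ge d^{kT/16}
\]
for large $d$. This proves the claim for a sufficiently small $c\le c_0$. \qed

\end{document}
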